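# Simultaneous Search: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Chade and Smith (2004). A student applies at once to several colleges and attends the best one that admits her. Admissions are independent, each college offers a known nonnegative payoff, and rejection everywhere pays zero. The theorem says that repeatedly adding the college with the greatest marginal benefit yields an optimal portfolio of every size. With a common application fee, it is optimal to stop once that benefit no longer exceeds the fee.

Our proof compares the student's current portfolio with any rival that has one more college. It conditions on the decision of the best college in the rival that she lacks. It uses no auxiliary lemma and never alters the instance. It also covers arbitrary tie-breaking and costs that are convex in the number of applications.

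## 1 Introduction

We reprove a basic result on static portfolio choice. Each of several independent options either pays a known prize or pays nothing, and only the highest realized prize counts. Theorem 1 of Chade and Smith (2004) says that a greedy rule, their *Marginal Improvement Algorithm* (MIA), solves two such problems: (*i*) choosing a given number of options, and (*ii*) choosing any number at a common cost per option. Their proof uses two kinds of swap, an integral inequality for single-crossing functions, and a perturbation to remove ties. The published version, Chade and Smith (2006), treats downward-recursive payoffs and convex costs.

The result has appeared in several fields. Stadje (1995) obtained the fixed-size case earlier, for an equivalent problem of selecting jobs on an unreliable machine. Kleinberg and Raghu (2015) obtained it for team selection, and Kapur and Hong (2022) for college applications. Olszewski and Vohra (2016) gave conditions under which the greedy rule survives unequal costs.[^1]

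The proof of Kapur and Hong is the simplest we know, and the closest to ours. They compare optimal portfolios of consecutive sizes, and look at the best college in the larger one. If the smaller portfolio lacks that college, they condition on its decision. Otherwise, they eliminate it, transform all remaining payoffs, and apply the induction hypothesis to the new market.

We keep their conditioning step but apply it to a different college: *the best one that is in the larger portfolio and not in the smaller*. Add that college to the smaller portfolio. If it admits the student, the rival has nothing better to offer her. If it rejects her, both portfolios effectively lose one college, and induction settles the comparison. The second case of Kapur and Hong never arises, so the transformation is not needed.

We first set out the model. We then state the algorithm and prove it optimal. Finally, we compare the proof with its predecessors and mark where each assumption is used.

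[^1]: Our descriptions of Stadje (1995) and Olszewski and Vohra (2016) follow Agnetis, Leus, Perneel, and Salvadori (2025). Our detailed comparison is with Chade and Smith (2004) and Kapur and Hong (2022). We have not been able to consult the full proofs of Stadje, Olszewski and Vohra, Kleinberg and Raghu, or Chade and Smith (2006).

## 2 The Model and Two Portfolio Problems

**A. Colleges and Payoffs.** There are $N$ colleges, with payoffs $u_1\ge\cdots\ge u_N\ge 0$. College $i$ admits the student with chance $\alpha_i\in[0,1]$, and the colleges' decisions are mutually independent. The *prize* $X_i$ is $u_i$ if college $i$ admits her, and $0$ otherwise. For a set $S$ of colleges, let

$$M(S)=\max_{i\in S}X_i \qquad\text{and}\qquad f(S)=E[M(S)],$$

where $M(\varnothing)=0$. Thus $f(S)$ is the *gross value* of applying to $S$.[^2] We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$.

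[^2]: Explicitly, $f(S)=\sum_{i\in S}\alpha_iu_i\prod_{\ell\in S,\ \ell<i}(1-\alpha_\ell)$. This is formula (2) of Chade and Smith (2004). Our proof does not need it.

**B. The Two Objectives.** With a fixed sample size $n\le N$, the student solves

$$\max_{|S|=n} f(S). \tag{1}$$

With costly applications, her $k$-th application costs $c_k$ wherever it is sent, where $0\le c_1\le\cdots\le c_N\le\infty$. She then maximizes the *net value*:

$$\max_S\ v(S), \qquad\text{where}\quad v(S)=f(S)-\sum_{k=1}^{|S|}c_k. \tag{2}$$

Problem (1) is problem (5) of Chade and Smith (2004). Problem (2) is their problem (4) when all $c_k$ equal one constant $c>0$.

## 3 The Marginal Improvement Algorithm is Optimal

### 3.1 The College Problem Revisited

The MIA starts from $S_0=\varnothing$ and proceeds as follows, for $n=1,\dots,N$.

**Step n** *Pick any $i_n\notin S_{n-1}$ that maximizes $f(S_{n-1}+i_n)$. Put $S_n=S_{n-1}+i_n$ and $\Delta_n=f(S_n)-f(S_{n-1})$.*

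**Stopping Rule for (2)** *Return $S_{n-1}$ at the first $n$ with $\Delta_n\le c_n$. If there is no such $n$, return $S_N$.*

**Theorem 1 (Chade and Smith)** *In the model of §2, however the MIA breaks ties:*

*(a) the set $S_n$ solves problem (1), for every $n$;*

*(b) the set returned by the stopping rule solves problem (2).*

*Proof of (a).* We use induction on $n$, the case $n=0$ being trivial. Suppose that $S=S_{n-1}$ is optimal among sets of size $n-1$, and let $T$ be any set of size $n$. Then $T\setminus S$ is nonempty. Let $j$ be a college in $T\setminus S$ with the highest payoff.

- If $j$ admits the student, then $M(S+j)\ge M(T)$, since each $i\in T$ either lies in $S$ or has $X_i\le u_j=X_j$.
- If $j$ rejects her, then $M(S+j)=M(S)$ and $M(T)=M(T-j)$.

Neither $S$ nor $T-j$ contains $j$, so $M(S)$ and $M(T-j)$ are independent of its decision. Taking expectations gives

$$f(S+j)-f(T)\ \ge\ (1-\alpha_j)\,[f(S)-f(T-j)]. \tag{3}$$

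The right side is nonnegative, because $T-j$ has size $n-1$. By Step $n$, we conclude that $f(S_n)\ge f(S+j)\ge f(T)$. $\square$

*Proof of (b).* The marginal benefit $f(S+i)-f(S)=E[\max\{X_i-M(S),0\}]$ weakly falls as $S$ grows. Using this and then Step $n$, we have for $1\le n<N$

$$\Delta_{n+1}\ \le\ f(S_{n-1}+i_{n+1})-f(S_{n-1})\ \le\ \Delta_n .$$

So the terms of $v(S_n)=\sum_{k\le n}(\Delta_k-c_k)$ weakly decrease in $k$. The stopping rule keeps exactly the positive terms, and hence maximizes $v(S_n)$ over $n$. By part (a), every set $T$ has $v(T)\le v(S_{|T|})$. $\square$

The three-college example in §4.1 of Chade and Smith (2004) shows why we take the *best* missing college. Let $\alpha=(0.1,\,0.9,\,1)$ and $u=(1,\,0.5,\,0.48)$. The best singleton is $S=\{3\}$, and the rival $T=\{1,2\}$ is worth $0.505$. Adding college 2 to $S$ yields only $0.498$. Adding college 1 yields $0.532$, and both sides of (3) equal $0.027$.

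### 3.2 Comparison with Earlier Proofs

**A. Chade and Smith (2004).** Their Appendix A.1 improves a rival portfolio by swapping the algorithm's next choice into it. Which college leaves depends on the ranks of the rival's colleges that the algorithm has not yet chosen. If one ranks below the incoming college, they remove the best such college, using single crossing of the prize distributions and Beesack's inequality. Otherwise they remove the worst of them, using the constancy of a product of distribution functions on an interval. Ties are handled by perturbation and the Theorem of the Maximum.

We instead move one college from the rival into the algorithm's set. The induction hypothesis is then that this set is optimal for its own size, which is exactly what signs the right side of (3). All our inequalities are weak, so ties need no separate treatment.

**B. Kapur and Hong (2022).** When the best college $k$ of $T$ lies outside $S$, it is our $j$, and our argument is their display (18). That case is due to them. When $k$ lies in $S$, they delete it and replace each other payoff by

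$$\bar u_i=\begin{cases}(1-\alpha_k)u_i & \text{if } u_i\le u_k,\\ u_i-\alpha_ku_k & \text{if } u_i>u_k.\end{cases}$$

Their Lemmas 1 and 2 show that the new market values each set $A$ not containing $k$ at $f(A+k)-\alpha_ku_k$. Their induction must therefore range over markets as well as sizes.

Our contribution is to notice that colleges ranked above $j$ and shared by $S$ and $T$ do no harm, since any prize they deliver goes to both portfolios. This removes both lemmas, the split on whether $k\in S$, and the change of market.

**C. Standard Ingredients.** Enlarging a smaller set by an element of a larger one is the familiar augmentation idea behind greedy algorithms on matroids (see Edmonds 1971). The passage from (a) to (b) by diminishing returns is also standard. Compare Lemma 2 of Chade and Smith (2004), Theorem 5 of Kapur and Hong (2022), and §3.1 of Agnetis et al. (2025). The proof above relies on none of these results.

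### 3.3 Boundaries of the Argument

**A. Downward-Recursive Payoffs.** Chade and Smith (2006) describe payoffs by a recursion instead of by random prizes. Theorem 1 applies to the following form of that description. Take numbers $z_i\ge0$ and $\rho_i\in[0,1)$. Suppose that $f(\varnothing)=0$ and

$$f(L+i)=z_i+\rho_i f(L)\qquad\text{whenever } i<\ell \text{ for all } \ell\in L. \tag{4}$$

Suppose also that better options come first, in the sense that $z_i+\rho_iz_\ell\ge z_\ell+\rho_\ell z_i$ for $i<\ell$.

Put $\alpha_i=1-\rho_i$ and $u_i=z_i/\alpha_i$. The ordering condition becomes $u_1\ge\cdots\ge u_N$. Conditioning on the decision of college $i$ shows that the gross value of this college problem obeys (4). Since (4) determines $f$ from $f(\varnothing)$, the two functions coincide.

**B. The Role of Each Assumption.** The success-or-failure form of the prizes gives the two bullet points in the proof. Admission by $j$ weakly beats every prize in $T\setminus S$, while rejection makes $j$ irrelevant. Independence is used once, to take expectations in (3). The dependence of costs on size alone lets part (b) replace $T$ by $S_{|T|}$.

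None of these assumptions can simply be dropped. Section 4.2 of Chade and Smith (2004) shows that the MIA can fail when failure prizes differ across options, or when admissions are correlated. With college-specific fees it can also fail, and maximizing net value is NP-hard (Agnetis et al. 2025).

## 4 Conclusion

With independent success-or-failure options, an optimal portfolio can match any rival that has one more option by adding the best option of the rival that it lacks. Conditioning on that one option proves this, and the optimality of the MIA at every size follows by induction. Diminishing returns then justify the stopping rule for costs that are convex in the number of applications.
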